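\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\val}{\mathit{val}}

\title{Local equilibria in discrete exchange economies:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D.~Lehmann proved that, for monotone normalized valuations, a local equilibrium of
quality $(r,s)$, $r,s>0$, attains at least a fraction $\frac{rs}{1+rs}$ of the
fractional optimum. He also proved that, when all valuations are $a$-submodular,
local optima yield strong local equilibria of quality $(\frac1a,\frac1a)$ and greedy
allocations yield local equilibria of quality $(1,\frac1a)$.
This paper gives a short self-contained proof of all three statements.
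The first is proved by a condensed form of the original duality argument.
The other two are proved together, by three applications of one telescoping identity,
with no auxiliary lemma and no induction over the greedy process.
Examples with two agents show that the resulting approximation factors,
$1+\frac{1}{rs}$, $1+a^2$ and $1+a$, are best possible, the last two in the limit of
many items. For $1+a^2$ this answers a question of Lehmann.

Keywords: local equilibria; bounded complementarity; greedy allocation
\end{abstract}

\section{Background} \label{sec:background}
A market for indivisible items need not have a Walrasian equilibrium.
Kelso and Crawford~\cite{KC} showed that one exists when all valuations are gross
substitutes. Bikhchandani and Mamer~\cite{BM} showed that one exists exactly when no
fractional allocation is better than the best integral one.
Fu, Kleinberg and Lavi~\cite{FKL} therefore asked less of prices.
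In their \emph{conditional equilibrium} no agent gains by returning his whole bundle
or by adding items to it, and this already secures half of the optimal welfare.

Two simple kinds of allocation are known to do as well when valuations are
submodular. Babaioff, Dobzinski and Oren~\cite{BDO} showed that an allocation that no
transfer of one item improves is within a factor $2$ of the fractional optimum.
B.~Lehmann, D.~Lehmann and Nisan~\cite{LLN} showed that selling the items greedily,
one after the other, is within a factor $2$ of the integral optimum.
They also introduced $a$-submodular valuations, for which their factor becomes $1+a$.

D.~Lehmann~\cite{L} brought these results together by attaching a quality $(r,s)$ to
a conditional equilibrium. His main result has three parts, Theorems~1, 3 and~4
of~\cite{L}. All terms are defined below.
\begin{itemize}
\item[(A)] A local equilibrium of quality $(r,s)$, $r,s>0$, is within a factor
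$1+\frac1{rs}$ of the fractional optimum.
\item[(B)] In an $a$-submodular economy, a local optimum with any supporting prices
is a strong local equilibrium of quality $(\frac1a,\frac1a)$.
\item[(C)] In an $a$-submodular economy, a greedy allocation with any greedy prices
is a local equilibrium of quality $(1,\frac1a)$.
\end{itemize}

\section{This paper} \label{sec:this}
We prove (A), (B) and (C) from the definitions, with the same hypotheses and the same
constants.

The simplification is in (B) and (C), where most of the original work lies.
The only earlier proof for general $a$ that we know of is that of~\cite{L}.
It first develops inequalities for bundles: Lemmas~3 and~4 there, each by induction,
and the two parts of Lemma~5. It then reaches (B) through an intermediate theorem, and
(C) through two more inductions over the stages of the algorithm, the second with a
case distinction.

We observe instead that (B) and (C) have a common hypothesis, which concerns the final
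allocation only. Each item has gone to a highest bidder, and each bid is a marginal
value relative to \emph{a part of the bidder's final bundle}.
Once this is written down, the stages of the algorithm play no role, and each
equilibrium condition is one telescoping sum.
The tools themselves are not new. Telescoping is standard, and it is used in Lemma~5
of~\cite{L}, whose first part is the computation~(\ref{eq:strong}) below.
The one-item form~(\ref{eq:asub}) of $a$-submodularity appears inside the proof of
Lemma~3 there.

For (A) we claim no new argument. The proof in~\cite{L} is weak linear programming
duality, and so is ours. We shorten it by bounding the value of a single bundle before
any sum is taken. Two other proofs treat the case $r=s=1$, each through a further
notion of equilibrium. Ezra, Feldman and Friedler~\cite[Theorem~5.14]{EFF} use
endowment equilibria. Feldman, Shabtai and
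Wolfenfeld~\cite[Propositions~4.2 and~4.4]{FSW} use two-price equilibria and compare
with the integral optimum.

We also show that the factor $1+a^2$ that (A) and (B) give for local optima cannot be
lowered, a question left open in~\cite[Section~14]{L}.
The same factor occurs in a continuous setting, for stationary points of monotone
weakly DR-submodular functions, in the work of Hassani, Soltanolkotabi and
Karbasi~\cite[Theorem~4.2]{HSK}.

\section{Plan of this paper} \label{sec:plan}
Section~\ref{sec:exchange} fixes the model and Section~\ref{sec:first} proves (A).
Section~\ref{sec:bounded} recalls $a$-submodularity and Section~\ref{sec:main} proves
(B) and (C). Section~\ref{sec:sharp}, on which the proof does not depend, contains the
examples. Section~\ref{sec:open} lists what remains open.

\section{Exchange economies and local equilibria} \label{sec:exchange}
The model and the definitions are those of~\cite{L}.

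\begin{definition}
An exchange economy has a set $X=\{1,\dots,m\}$ of items, a finite nonempty set $N$ of
agents and, for each $i\in N$, a valuation $v_i:2^X\to\mathbb{R}$ that is normalized,
$v_i(\emptyset)=0$, and monotone, $v_i(A)\le v_i(B)$ for $A\subseteq B$.
\end{definition}

We write $v(A\mid B)=v(A\cup B)-v(B)$, and $j$ for the bundle $\{j\}$.
An \emph{allocation} $f$ gives pairwise disjoint bundles $S_i$ to the agents.
It is \emph{total} if they cover $X$, and its value is $\val(f)=\sum_i v_i(S_i)$.
A \emph{fractional allocation} $x$ is a family of weights $x_i^D\ge0$, for $i\in N$
and $D\subseteq X$, such that
\begin{equation} \label{eq:frac}
\sum_{D}x_i^D\le1\ \text{ for every agent }i,
\qquad
\sum_{i}\sum_{D\ni j}x_i^D\le1\ \text{ for every item }j.
\end{equation}
Its value is $\val(x)=\sum_{i,D}x_i^D\,v_i(D)$, and $M_F$ is the largest such value.
Every allocation is a fractional allocation with weights $0$ and $1$.
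A \emph{price vector} $p$ gives each item a price $p_j\ge0$, and
$p(A)=\sum_{j\in A}p_j$.

\begin{definition} \label{def:local}
Let $r,s\ge0$. An allocation $f$ and a price vector $p$ form a local equilibrium of
quality $(r,s)$, or an $(r,s)$-local equilibrium, if unallocated items have price $0$
and every agent $i$ satisfies
\begin{itemize}
\item {\bf Individual Rationality:} $v_i(S_i)\ge r\,p(S_i)$,
\item {\bf Outward Stability:} $s\,v_i(A\mid S_i)\le p(A)$ for all $A\subseteq X-S_i$.
\end{itemize}
A $(q,q)$-local equilibrium is strong if every agent $i$ also satisfies
\begin{itemize}
\item {\bf Strong Individual Rationality:} $v_i(A\mid S_i-A)\ge q\,p(A)$ for all
$A\subseteq S_i$.
\end{itemize}
\end{definition}

The case $A=S_i$ of the last condition is Individual Rationality.

\section{First local social welfare theorem} \label{sec:first}
\begin{theorem}[{\cite[Theorem~1]{L}}] \label{the:first}
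Let $r,s>0$. Every $(r,s)$-local equilibrium $(f,p)$ of an exchange economy satisfies
$M_F\le(1+\frac1{rs})\,\val(f)$.
\end{theorem}
\begin{proof}
For every agent $i$ and bundle $D$, monotonicity and Outward Stability give
\[
v_i(D)\;\le\;v_i(S_i)+v_i(D-S_i\mid S_i)\;\le\;v_i(S_i)+p(D)/s .
\]
Add these inequalities with the weights $x_i^D$ of a fractional allocation.
By~(\ref{eq:frac}) each of the nonnegative numbers $v_i(S_i)$ and $p_j/s$ receives
total weight at most $1$, so $\val(x)\le\val(f)+p(X)/s$.
Since unallocated items have price $0$, Individual Rationality gives
$p(X)=\sum_i p(S_i)\le\val(f)/r$.
\end{proof}

\section{Bounded complementarity} \label{sec:bounded}
\begin{definition}[\cite{LLN}]
Let $a\ge1$. A valuation $v$ is $a$-submodular if
\begin{equation} \label{eq:asub}
v(j\mid T)\;\le\;a\,v(j\mid W)\qquad\text{whenever } W\subseteq T\subseteq X-j .
\end{equation}
An economy is $a$-submodular if all its valuations are.
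\end{definition}

In~\cite{L} the condition is written $v(A\cup j\mid W)\le v(A\mid W)+a\,v(j\mid W)$,
for pairwise disjoint $W$, $A$ and $\{j\}$. Subtracting $v(A\mid W)$ from both sides
turns it into~(\ref{eq:asub}) with $T=W\cup A$.

The only other tool is an identity valid for every valuation.
Let $A^{<j}=\{l\in A: l<j\}$. Adding the items of $A$ to a disjoint bundle $B$ in
increasing order gives the telescoping sum
\begin{equation} \label{eq:chain}
v(A\mid B)\;=\;\sum_{j\in A}v(j\mid B\cup A^{<j}).
\end{equation}

\section{Local optima and greedy allocations} \label{sec:main}
\begin{definition} \label{def:optimum}
A total allocation is a local optimum if moving one item to another agent never
increases its value. A price vector $p$ supports it if
$p_j\le v_i(j\mid S_i-j)$ whenever $j\in S_i$, and
$p_j\ge v_i(j\mid S_i)$ whenever $j\notin S_i$.
\end{definition}

Every local optimum has supporting prices: let $p_j=v_i(j\mid S_i-j)$, where $i$ is
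the owner of $j$.

\begin{definition} \label{def:greedy}
A greedy allocation starts from empty bundles and takes the items in some order.
Each item goes, for good, to an agent whose marginal value for it, given his current
bundle, is largest. Ties are broken arbitrarily. A price vector is greedy if each
$p_j$ is at most the winner's marginal value for $j$ at that moment and at least that
of every other agent.
\end{definition}

\begin{theorem}[{\cite[Theorems~3 and~4]{L}}] \label{the:main}
Consider an $a$-submodular exchange economy.
\begin{enumerate}
\item If $f$ is a local optimum and $p$ supports it, then $(f,p)$ is a strong
$(\frac1a,\frac1a)$-local equilibrium and $M_F\le(1+a^2)\,\val(f)$.
\item If $f$ is a greedy allocation with greedy prices $p$, then $(f,p)$ is a
$(1,\frac1a)$-local equilibrium and $M_F\le(1+a)\,\val(f)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case~2, number the items in the order of their sale.
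Define the \emph{bid} of agent $i$ for item $j$ by
\[
b_{ij}=v_i(j\mid S_i-j)\ \text{ in case 1},
\qquad
b_{ij}=v_i(j\mid S_i^{<j})\ \text{ in case 2}.
\]
Definitions~\ref{def:optimum} and~\ref{def:greedy} then say the same thing:
all items are allocated, $b_{ij}\ge p_j$ if $j\in S_i$, and $b_{ij}\le p_j$ if
$j\notin S_i$. In each of the next three lines we expand by~(\ref{eq:chain}) and
compare every term with a bid, using~(\ref{eq:asub}) in the first two.

In both cases a bid is a marginal value relative to a subset of $S_i$.
So for $A\subseteq X-S_i$ we have Outward Stability:
\begin{equation} \label{eq:out}
v_i(A\mid S_i)=\sum_{j\in A}v_i(j\mid S_i\cup A^{<j})
\le a\sum_{j\in A}b_{ij}\le a\,p(A).
\end{equation}
In case~1, for $j\in A\subseteq S_i$, the bundle $(S_i-A)\cup A^{<j}$ lies in $S_i-j$.
So we have Strong Individual Rationality:
\begin{equation} \label{eq:strong}
v_i(A\mid S_i-A)=\sum_{j\in A}v_i\bigl(j\mid (S_i-A)\cup A^{<j}\bigr)
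\ge\frac1a\sum_{j\in A}b_{ij}\ge\frac1a\,p(A).
\end{equation}
In case~2 the terms are the bids themselves, and we have Individual Rationality:
\begin{equation} \label{eq:ir}
v_i(S_i)=\sum_{j\in S_i}v_i(j\mid S_i^{<j})=\sum_{j\in S_i}b_{ij}\ge p(S_i).
\end{equation}
The two bounds on $M_F$ follow from Theorem~\ref{the:first}.
\end{proof}

This completes the proof of (A), (B) and (C). The existence result and the bound on
the integral gap in~\cite{L} follow at once.

\begin{corollary} \label{the:exist}
Every $a$-submodular exchange economy has a strong $(\frac1a,\frac1a)$-local
equilibrium, and an allocation of value at least $M_F/(1+a)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{the:main} to a total allocation of largest value, which is a local
optimum, and to a greedy allocation.
\end{proof}

Note also that multiplying all prices by $\lambda>0$ turns quality $(r,s)$ into
$(r/\lambda,\lambda s)$. Greedy prices multiplied by $\sqrt a$ therefore give every
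$a$-submodular economy a local equilibrium of quality
$(\frac1{\sqrt a},\frac1{\sqrt a})$, which we do not claim to be strong.

\section{Sharpness of the bounds} \label{sec:sharp}
The first example shows that Theorem~\ref{the:first} can hold with equality for all
$r,s>0$. For $r=s=1$ it is Example~2 of~\cite{L}.

\begin{example}
Let $N=X=\{1,2\}$. Agent $i$ values item $i$ alone at $r$, and each bundle containing
the other item at $r+\frac1s$.
\end{example}
Give item $i$ to agent $i$, at price $1$. This is an $(r,s)$-local equilibrium of
value $2r$. Exchanging the items multiplies the value by $1+\frac1{rs}$.

The second example concerns local optima. It is built so that the factor $a$
in~(\ref{eq:out}) and the factor $a$ in~(\ref{eq:strong}) are both almost entirely
lost.

\begin{example} \label{ex:optimum}
Fix $a\ge1$ and an integer $k\ge2$. On $\{0,\dots,k\}$ define
\begin{align*}
g(t)&=t\ \text{ for }t<k, & g(k)&=k-1+a,\\
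h(0)&=0, & h(u)&=a+a^2(u-1)\ \text{ for }u\ge1 .
\end{align*}
There are two agents, and $X$ is the disjoint union of two sets $X_1$ and $X_2$ of
size $k$. Agent $i$ values a bundle with $t$ items in $X_i$ and $u$ items outside
$X_i$ at
\[
w(t,u)=\Bigl(1-\frac uk\Bigr)g(t)+\frac uk\,g(k)+h(u).
\]
\end{example}
We have $w(0,0)=0$, and the marginal values of single items are
\begin{align*}
w(t+1,u)-w(t,u)&=\Bigl(1-\frac uk\Bigr)\bigl(g(t+1)-g(t)\bigr),\\
w(t,u+1)-w(t,u)&=\frac{g(k)-g(t)}{k}+\bigl(h(u+1)-h(u)\bigr).
\end{align*}
The increments of $g$ lie in $\{1,a\}$ and those of $h$ in $\{a,a^2\}$.
The quantities $1-u/k$ and $g(k)-g(t)$ are nonnegative and do not increase when the
bundle grows. Hence both marginal values are nonnegative, and enlarging the bundle
multiplies them by at most $a$. The economy is thus $a$-submodular.

Let $f$ give $X_i$ to agent $i$. When one item is moved, its owner loses
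$w(k,0)-w(k-1,0)=a$ and the other agent gains $w(k,1)-w(k,0)=a$.
So $f$ is a local optimum. Exchanging the two bundles multiplies the value by
\[
\frac{w(0,k)}{w(k,0)}\;=\;1+\frac{a+a^2(k-1)}{k-1+a},
\]
which tends to $1+a^2$ as $k$ grows. No smaller factor depending only on $a$ is
therefore valid for all local optima.

By Theorem~\ref{the:first}, it follows that no choice of prices can guarantee all
local optima a quality $(r,s)$ with $rs>1/a^2$. In particular Corollary~1 of~\cite{L},
which is printed with quality $(1,1)$, must be read with quality $(\frac1a,\frac1a)$.
Already for $k=2$ the ratio above is $1+a$, which exceeds $2$ when $a>1$.

The last example adapts the usual two-item example for greedy allocation with $a=1$
(see~\cite{LLN}).

\begin{example}
Fix $a\ge1$ and $k\ge1$. Let $N=\{1,2\}$ and $X=\{1,\dots,k+1\}$.
For a bundle $D$ let $u=|D\cap\{1,\dots,k\}|$.
Put $v_1(D)=k$ if $k+1\in D$ and $v_1(D)=u$ otherwise.
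Put $v_2(D)=1+a(u-1)$ if $u\ge1$ and $v_2(D)=0$ otherwise.
\end{example}
The marginal values of $v_1$ are nonnegative and never increase.
Those of $v_2$ lie in $\{1,a\}$ for the first $k$ items and vanish for the last.
So the economy is $a$-submodular. Sell the items in increasing order and break ties in
favor of agent~$1$. Every sale is then a tie, so he receives everything and the value
is $k$. Giving him only item $k+1$, and the rest to agent~$2$, yields $k+1+a(k-1)$.
The ratio tends to $1+a$.

\section{Summary and open questions} \label{sec:open}
In an $a$-submodular economy, local optima and greedy allocations are outward stable
for the same reason: every losing bid was made relative to items that the bidder
keeps. They differ in the winning bids. A greedy winner's bids add up to exactly the
value of his bundle, whereas at a local optimum they may add up to almost $a$ times
that value. This accounts for the difference between $1+a$ and $1+a^2$, and
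Example~\ref{ex:optimum} shows that the difference is real.

We leave two questions open. Greedy allocation gives every $a$-submodular economy a
local equilibrium with $rs=1/a$. Can a larger product always be reached when $a>1$?
Also, for $a>1$ the local optimum of Example~\ref{ex:optimum} is improved by
transferring a whole bundle. It therefore does not settle the question, raised
in~\cite{L}, of how good an allocation must be when no bilateral trade of any kind
improves it.

\end{document}
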